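# THE COST OF SMALL LAYERS IN HIERARCHICAL MODELS OF DETERMINISTIC POMDP ENVIRONMENTS

Claude

*Autonomous unpublished manuscript*

Hierarchical models of partially observable Markov decision processes (POMDPs) are meant to replace one large machine by several small ones. We ask what this replacement costs in deterministic environments without action-observation loops. A perfect model with small layers always exists there, but we give an $n$-state environment in which every perfect hierarchy with at most $(1-\varepsilon)n$ beliefs per layer has $2^{\Omega(n)}$ belief configurations. The layers may be arbitrary finite state machines. If they are reset machines, as in the Krohn–Rhodes decomposition, the least number of configurations is $n^{(1-o(1))n}$, and the least number of flip-flops is $(1+o(1))\,n\log_2 n$. These results extend the exponential lower bound of Maler and Pnueli to arbitrary components and, for reset components, raise it to an asymptotically optimal exponent.

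**Keywords:** partially observable Markov decision processes, hierarchical models, cascade decomposition, lower bounds.

## 1. Introduction

An agent in a deterministic POMDP can predict its observations by tracking the hidden state with a finite state machine (FSM). Itoh *et al.* (2015) proposed learning a stack of FSMs instead, one layer at a time. They considered environments without *action-observation loops* (*ao-loops*). In such an environment, they proved, any lower layers can be completed to a perfect model by one more layer, which may rest during certain predictable transitions.

That last layer may be as large as the environment, whereas the purpose of a hierarchy is to keep every layer small. There is also a second cost. A layer reads the beliefs of all the layers below it, so its tables grow with the number of joint values, or *configurations*, of those beliefs. Itoh *et al.* (2015, Sections 3.3.3 and 5.2.2) note that this number could be exponential. They expect it to stay small in most cases, and their experiments use a heuristic to reduce it.

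This paper asks whether the absence of ao-loops guarantees a perfect model that has both small layers and few configurations. It does not, and the failure is independent of the learning method. For environments with $n$ states, our results are as follows.

- *Arbitrary layers.* If each layer has at most $n-j$ beliefs, then $2^{\Omega(j\log(2n/j))}$ configurations can be necessary, and $n^{j+1}$ always suffice. A flat model has $n$ configurations, so making the largest layer one percent smaller can have an exponential cost.
- *Reset layers.* If each layer can only keep or overwrite its belief, then $(n/(4\log n))^n$ configurations can be necessary, and $n!$ always suffice.
- *Resting is free.* The rule of Itoh *et al.* that makes upper layers rest can be imposed on any perfect hierarchy without enlarging it.

The hard environments are simple. One is a corridor with three actions and two observations, in which a step to the left can fail without the agent noticing.

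Section 2 reviews earlier work, and Section 3 fixes the definitions. Section 4 states the bounds, Section 5 applies them to concrete environments, and Section 6 gives conclusions. The longer proofs are in the Appendix. All logarithms are to base 2.

## 2. Related work

A stack in which each machine reads the machines below it is known in automata theory as a *cascade*. By the theorem of Krohn and Rhodes (1965), an automaton is simulated by a cascade of two-state reset machines if it is *counter-free*, i.e., if no word permutes a set of its states nontrivially. This condition is the absence of ao-loops of order two or more. The theorem has many proofs; see Diekert *et al.* (2012) for a comparison. Our upper bound is the holonomy construction of Zeiger (1967) and Eilenberg (1976), in a form close to that of Egri-Nagy and Nehaniv (2015). It is included to show how tight the lower bounds are, and only its compatibility with the resting rule is new.

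The closest earlier result is the exponential lower bound of Maler and Pnueli (1990) on the size of Krohn–Rhodes decompositions; see also Maler (2010). There the components are of the restricted kind that the Krohn–Rhodes theorem produces. The layers of Itoh *et al.* are unrestricted and may, for instance, count modulo a number. We know of no earlier exponential bound for a counter-free automaton that allows arbitrary smaller components, and of no superexponential bound for reset components. Recent studies of cascades address sample complexity (Ronca *et al.*, 2023) and the languages obtained by limiting the number and size of reset components (Borelli *et al.*, 2025).

Two ingredients of our lower bounds are classical. Describing a component by the sets of states compatible with its values goes back to the set systems of Hartmanis and Stearns (1966). Our examples are built from order-preserving partial injections, whose monoid is well studied (Fernandes, 2001).

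## 3. Problem setup

We follow the model of Itoh *et al.* (2015).

**3.1. Environment.** An environment $E$ has finite sets $S$, $A$, and $O$ of states, actions, and observations. Action $a$ in state $s$ leads to state $\delta(s,a)$ and produces observation $\gamma(s,a)$. We assume that every state can be reached from every other. Two states are *distinguishable* if some action sequence produces different observations from them.

A pair $x=(a,o)$ is called a *letter*. We put $s\cdot x=\delta(s,a)$ if $\gamma(s,a)=o$, and leave $s\cdot x$ undefined otherwise. A *word* $q$ is a possibly empty sequence of letters and acts by composition. For $Z\subseteq S$, the set $Z\cdot q$ consists of those $s\cdot q$, $s\in Z$, that are defined.

**Definition 1.** (*ao-loop*) A *1st-order ao-loop* consists of a word $q$ and states $s\ne s'$ with $s\cdot q=s'\cdot q=s'$. For $m\ge2$, an *$m$-th-order ao-loop* consists of a word and $m$ distinct states that it permutes cyclically.

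**3.2. Hierarchical models.**

**Definition 2.** (*Hierarchy*) A *hierarchy* consists of layers $1,\dots,L$ with finite belief sets $B^1,\dots,B^L$. A *level-$l$ configuration* is a tuple in $B^1\times\dots\times B^l$. For each level-$(l-1)$ configuration and each letter, layer $l$ has an *update map* $B^l\to B^l$. When a letter arrives, all layers apply their update maps simultaneously.

We write $c\cdot q$ for the configuration reached from $c$ on the word $q$. This makes sense at every level, since no layer reads a higher one. An *extended state* is a pair $(s,c)$ with $c$ of level $L$. A *region* is a nonempty set of extended states that is strongly connected and closed under all actions. Given a region, a state $s$ *co-occurs* with a configuration $c$ of any level if the region contains some $(s,c')$ in which $c'$ extends $c$.

**Definition 3.** (*Perfect hierarchy and its size*) A pair $(c,a)$ is *observation-predictable* (OP) if $\gamma(s,a)$ is the same for all $s$ that co-occur with $c$. A hierarchy with a region is *perfect* if every pair at level $L$ is OP. Its *size* $K$ is the number of level-$L$ configurations that occur in the region.

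In a perfect hierarchy, induction on the length of an action sequence shows that states co-occurring with the same level-$L$ configuration are indistinguishable. Any perfect model in the sense of Itoh *et al.* gives a perfect hierarchy, by choosing a region among its reachable extended states. Lower bounds on $K$ therefore apply to their models, whatever the initial beliefs.

The size controls both memory and tables. The beliefs occupy $\sum_l\log|B^l|\ge\log K$ bits. The input set of the top layer, denoted $A^L$ by Itoh *et al.*, has at least $K|A|/|B^L|$ elements.

**3.3. Two restrictions on layers.** An OP pair $(c,a)$ that occurs in the region determines a letter, and hence a transition from $c$ to a configuration $c'$. This is an *OPM transition* if some OP pair also leads from $c'$ to $c$.

**Definition 4.** (*Skipping hierarchy*) A hierarchy with a region is *skipping* if, for $1\le l<L$, layer $l+1$ keeps its belief during every OPM transition at level $l$.

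A perfect skipping hierarchy can be run by Algorithm 2 of Itoh *et al.* It suffices to let each layer predict correctly on the OP pairs of its level.

**Definition 5.** (*Reset layer*) A layer is a *reset layer* if each of its update maps is the identity or a constant. A reset layer with two beliefs is a *flip-flop*.

By writing beliefs in binary, a reset layer with $m$ beliefs can be replaced by $\lceil\log m\rceil$ flip-flops without changing $K$.

## 4. Bounds on the size of perfect hierarchies

**4.1. Upper bounds.** We first show that skipping costs nothing.

**Theorem 1.** *Let $E$ have no ao-loops. Any perfect hierarchy for $E$ can be turned into a perfect skipping hierarchy with the same belief sets and no larger size. Reset layers remain reset layers.*

The proof is in Appendix A1. A round trip along OPM transitions cannot change the hidden state. The upper layers can therefore behave as if the lower ones always returned to a base configuration.

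**Theorem 2.** *Let $E$ have $n$ states and no ao-loops.*

*(a) For $2\le k\le n$, there is a perfect skipping hierarchy with at most $k$ beliefs per layer and size at most $n!/(k-1)!\le n^{n-k+1}$.*

*(b) There is a perfect skipping hierarchy of flip-flops with size at most $n!$. If $S$ has a linear order for which every letter is strictly increasing on its domain, then $n\lceil\log n\rceil$ flip-flops suffice.*

The construction is given in Appendix A2. It excludes states one at a time until a single layer can track those that remain.

**4.2. Lower bound for arbitrary layers.** Both lower bounds rest on the following property of the environment. Neither assumes that the hierarchy is skipping.

**Definition 6.** (*Sliding set*) Let $T$ be a linearly ordered set of pairwise distinguishable states, and let $Z,Z'\subseteq T$ have the same size. A word *slides* $Z$ to $Z'$ if it takes the $i$-th element of $Z$ to the $i$-th element of $Z'$ for every $i$. We call $T$ a *sliding set* if such a word exists for all $Z$ and $Z'$ of equal size.

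**Theorem 3.** *Let $E$ have a sliding set of $n\ge2$ states, and consider a perfect hierarchy with at most $k$ beliefs per layer. Its size satisfies*

$$\text{(a)}\quad K\ \ge\ 2^{-k}\binom{n}{\lceil n/3\rceil}\ \ge\ 2^{0.918n-k-O(\log n)},$$

$$\text{(b)}\quad K\ \ge\ \Big(\frac{n}{4j}\Big)^{j/2}\quad\text{for every integer } 1\le j\le\min\{n-k,\ n/5\}.$$

The proof is in Appendix A3. Consider a largest set of states in $T$ that co-occur with one configuration of a given level. Sliding this set shows that every set of the same size needs its own configuration. A small hierarchy must therefore pass from very large sets to very small ones within a single layer. But unions of the small sets can be slid too, and they have the intermediate sizes that the hierarchy tried to avoid.

**4.3. Lower bound for reset layers.** Counting subsets cannot give more than $2^n$. For reset layers, a different argument goes further.

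**Theorem 4.** *Let $E$ have a sliding set of $n\ge4$ states. Every perfect hierarchy of reset layers, whatever their number and sizes, has*

$$K\ \ge\ \Big(\frac{n}{4\log n}\Big)^{n}.$$

The proof is in Appendix A4. We protect a set of states by allowing only words that slide it. The hierarchy then falls into a *trap*, and different traps of a reset hierarchy share no configuration. Some level tracks a set of $r\approx n/\log n$ states exactly. Protecting one more state, in any of the $r+1$ gaps of this set, gives $r+1$ different traps within the previous one. This step can be repeated $n-r$ times.

## 5. Examples of environments

**5.1. Environments with small hierarchies.** Consider the grid mazes of Itoh *et al.* (2015, Example 1), where every failed move is observed. Each letter determines the change in the agent's two coordinates. Let each binary digit of each coordinate be a layer, with less significant digits lower in the stack. This gives a perfect hierarchy with at most $2\lceil\log|S|\rceil$ two-belief layers and size $|S|$. Thus these mazes do meet the expectation of few configurations.

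**5.2. Environments with sliding sets.** In the next two examples, an action may be *blocked* in one state. The agent then stays where it is and observes 1. In all other cases it observes 0, whether or not it has moved.

**Example 1.** (*Corridor with pushers*) The environment $E_n$ has states $1,\dots,n$ and actions $\mathsf R_i,\mathsf L_i$ for $1\le i<n$. Action $\mathsf R_i$ takes $i$ to $i+1$ and is blocked in $i+1$. Action $\mathsf L_i$ takes $i+1$ to $i$ and is blocked in $i$. Both leave all other states unchanged.

**Example 2.** (*Corridor with three actions*) The environment $F_n$ has the $2n$ states $1-n,\dots,n$ and the following actions:

- $\rho$ takes $s$ to $s+1$ and is blocked in $n$;
- $\alpha$ takes $s\le0$ to $s-1$, is blocked in $1-n$, and leaves $s\ge1$ unchanged;
- $\beta$ takes $s\ge1$ to $s-1$, is blocked in $0$, and leaves $s\le-1$ unchanged.

**Theorem 5.** *Neither $E_n$ nor $F_n$ has an ao-loop, and $T=\{1,\dots,n\}$ is a sliding set in both.*

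*Proof.* Both environments are strongly connected. Every letter, and hence every word, is strictly increasing on its domain. Such a map can neither merge two states nor permute a finite set nontrivially, so there are no ao-loops. In $E_n$, each state is the only one that blocks a certain action. In $F_n$, repeating $\rho$ gives the first observation 1 at a time that identifies the starting state. Hence all states are distinguishable.

In $E_n$, the letters $(\mathsf R_i,0)$ and $(\mathsf L_i,0)$ move one element of a set to a vacant neighboring position and fix the others. Such moves slide any set to an initial segment of $T$, and from there to any set of the same size.

It remains to imitate these letters in $F_n$. Write $\rho,\alpha,\beta$ for the letters with observation 0. The word $\alpha\beta$ lowers every state except $1-n$ by one. Put

$$\alpha_p=(\alpha\beta)^p\alpha\rho^p\quad(0\le p<n),\qquad \beta_p=(\alpha\beta)^p\beta\rho^p\quad(1\le p\le n).$$

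On $T$, the word $\alpha_p$ lowers the states $s\le p$ by one and fixes the rest. On $T\setminus\{p\}$, the word $\beta_p$ lowers the states $s>p$ by one and fixes the rest. Therefore $\beta_{i+1}\alpha_{i-1}\rho$ acts on $T$ as $(\mathsf R_i,0)$ does, and $\beta_i\alpha_i\rho$ acts as $(\mathsf L_i,0)$ does. ■

Theorems 2–5 give the following.

**Corollary 1.** *For $E_n$ with $n\ge8$, the following hold whether or not skipping is required.*

*(a) Let $2\le k<n$ and $j=n-k$. The least size $K$ of a perfect hierarchy with at most $k$ beliefs per layer satisfies*

$$\Omega\big(j\log(2n/j)\big)\ \le\ \log K\ \le\ (j+1)\log n .$$

*In particular, $\log K=\Theta(j\log n)$ when $j\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.*

*(b) The least size of a perfect hierarchy of reset layers lies between $(n/(4\log n))^n$ and $n!$.*

*(c) The least number of layers in a perfect hierarchy of flip-flops lies between $n\log n-n\log\log n-2n$ and $n\lceil\log n\rceil$.*

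*Proof.* The upper bounds come from Theorem 2. For the lower bound in (a), apply Theorem 3(b) with $\min\{j,\lfloor n/8\rfloor\}$ in place of $j$. For (b) and (c), use Theorem 4 and $K\le2^L$. ■

The upper bounds in (a) and (b) hold for every $n$-state environment without ao-loops, so they describe the worst case over the whole class. All three lower bounds also hold for $F_n$, which has only three actions.

The lower bounds transfer to ordinary Krohn–Rhodes decompositions. Send the undefined transitions of $E_n$ to a sink state. The result is a counter-free automaton with $n+1$ states. Suppose that a cascade simulates it, meaning that a closed set of configurations maps onto it by a homomorphism $\varphi$. The pairs $(\varphi(c),c)$ in which $\varphi(c)$ is not the sink contain a region, and with this region the cascade is a perfect hierarchy. Hence every decomposition of this automaton into flip-flops has at least $(1-o(1))\,n\log n$ components.

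## 6. Conclusion

The absence of ao-loops guarantees perfect models with very small layers, and it allows the upper layers to rest at no cost. It does not guarantee that such models are compact. In a simple corridor, every substantial reduction in layer size forces exponentially many configurations. With reset layers, the classical bound $n!$ is optimal up to lower-order terms in the exponent.

One gap remains. For unrestricted two-belief layers, which may also exchange their two beliefs, our results place the number of layers needed for $E_n$ between $0.918n-O(\log n)$ and $n\lceil\log n\rceil$. We do not know whether such layers can save the logarithmic factor.

## Appendix

### A1. Proof of Theorem 1

Fix a perfect hierarchy with region $R$, and a level $l$ with $1\le l<L$. We write a full configuration as $(c,d)$, where $c$ is its level-$l$ part. Let $Y(c)$ be the set of states that co-occur with $c$. The next lemma is a form of Lemma A2 of Itoh *et al.* (2015).

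**Lemma A1.** *If a word $q$ leads from $c$ back to $c$ along OPM transitions, then $s\cdot q=s$ for all $s\in Y(c)$.*

*Proof.* Each transition is OP, so $q$ is defined on all of $Y(c)$ and maps it into itself. Suppose that $s\cdot q\ne s$. The sequence $s,\ s\cdot q,\ s\cdot q^2,\dots$ enters a cycle. A cycle of length at least two is a higher-order ao-loop. A fixed point, together with the state preceding its first appearance, gives a 1st-order ao-loop. ■

*Proof of Theorem 1.* We make the layers above $l$ rest during the OPM transitions of level $l$.

These transitions are bidirectional, so they divide the occurring level-$l$ configurations into strongly connected components. Let $\nu(c)$ be the number of $d$ for which $(c,d)$ occurs in $R$. In each component choose a base that minimizes $\nu$, and write $\bar c$ for the base of the component of $c$. Choose words $u_c$ from $\bar c$ to $c$ and $v_c$ from $c$ to $\bar c$, both along OPM transitions.

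Suppose that a letter $x$ takes $c$ to $c'$. If the transition is OPM, the new upper layers keep $d$. Otherwise they replace $d$ by the upper part of $(\bar c,d)\cdot u_cxv_{c'}$, computed in the old hierarchy. In cases that cannot occur, they keep $d$. Each new update map is a composition of old update maps of the same layer, selected by the letter and the beliefs below that layer. We thus have a hierarchy with the same belief sets, in which reset layers remain reset layers.

Let
$$R'=\{(s,c,d):\ s\in Y(c),\ (s\cdot v_c,\bar c,d)\in R\}.$$
This set is nonempty, and we claim that it is closed in the new hierarchy. Let $(s,c,d)\in R'$, and let $s\cdot x$ be defined. By Lemma A1, $s\cdot v_cu_c=s$, so
$$(s\cdot x)\cdot v_{c'}=(s\cdot v_c)\cdot u_cxv_{c'} .$$
If the transition is not OPM, the claim follows because $R$ is closed. If it is OPM, then $c$ and $c'$ have the same base, and the right-hand side equals $s\cdot v_c$ by Lemma A1. The claim follows again.

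If $(s,c,d)$ and $(s',c,d)$ are in $R'$, then $s\cdot v_c$ and $s'\cdot v_c$ are indistinguishable. So are their images $s$ and $s'$ under $u_c$. Hence any region inside $R'$ makes the new hierarchy perfect. Its size is at most $\sum_c\nu(\bar c)\le\sum_c\nu(c)=K$.

The projection of the new region to pairs $(s,c)$ is a nonempty closed subset of the strongly connected projection of $R$. The two projections are therefore equal, and the OPM transitions at levels up to $l$ are unchanged. Applying the construction for $l=1,\dots,L-1$ in turn proves the theorem. ■

### A2. Proof of Theorem 2

By Theorem 1, we may ignore the skipping requirement.

For sets $X,X'\subseteq S$ of the same size $r$, write $X\to X'$ if $X\cdot q=X'$ for some word $q$. Divide the $r$-sets into classes of mutually reachable sets, and order the classes so that $\to$ never leads to an earlier class. A word that maps a set onto itself fixes it pointwise, since there are no higher-order ao-loops. Hence all words that map $X$ onto a set $X'$ of the same class induce the same bijection. We can therefore number the elements of each $r$-set by $1,\dots,r$ so that these bijections preserve the numbers.

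Let $1\le k\le n$. The hierarchy maintains a chain
$$S=X_n\supset X_{n-1}\supset\dots\supset X_k\ni s,\qquad |X_r|=r,$$
where $s$ is the current state. On a letter $x$, put $X'_n=S$. Given $X'_r\supseteq X_r\cdot x$, define $X'_{r-1}$ as follows:

1. if $X_r\cdot x=X'_r$, put $X'_{r-1}=X_{r-1}\cdot x$;
2. otherwise, remove from $X'_r$ its lowest-numbered element outside $X_r\cdot x$.

In both cases $X'_{r-1}$ has $r-1$ elements and contains $X_{r-1}\cdot x$.

For $r=n,n-1,\dots,k+1$, we stack one layer for each class of $r$-sets, in the chosen order. The layer for the class of $X_r$ holds the number of the element of $X_r\setminus X_{r-1}$. The other layers for this $r$ hold 0.

These are reset layers. Indeed, the layers for sizes above $r$, together with $x$, determine $X_r$ and $X'_r$. A layer whose class does not contain $X'_r$ is set to 0. In case 2, the remaining layer is set to a value determined by $X_r$, $X'_r$, and $x$. In case 1, it keeps its belief if $X_r$ and $X'_r$ are in the same class. If they are not, it is set to a value computed from the layer for the class of $X_r$, which lies below it. On inputs that do not arise from a chain, a layer keeps its belief.

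Replace these layers by flip-flops, and add a top layer with $k$ beliefs that holds the number of $s$ in $X_k$. Each configuration encodes a chain together with the current state. The hierarchy is thus perfect in any region it reaches, and its size is at most $k\cdot n!/k!$. This proves (a). For $k=1$ the top layer can be omitted, which proves the first claim of (b).

If all letters are increasing, number each set in increasing order. Case 1 then always preserves the numbers, so one reset layer with $r$ beliefs suffices for each $r$. This uses $\sum_{r=2}^n\lceil\log r\rceil\le n\lceil\log n\rceil$ flip-flops. ■

### A3. Proof of Theorem 3

Fix a sliding set $T$ with $|T|=n$ and a perfect hierarchy. For a configuration $c$ of any level, let $X(c)$ be the set of states in $T$ that co-occur with $c$. Let $r_l$ be the largest value of $|X(c)|$ at level $l$. We use three facts here and in Appendix A4.

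- **(F1)** $r_0=n$ and $r_L=1$. Indeed, every state occurs in the region, and the states of $T$ are distinguishable.
- **(F2)** If $c$ has level $l<L$, then $X(c)=\bigcup_{b\in B^{l+1}}X(c,b)$.
- **(F3)** If $q$ slides $Z\subseteq X(c)$ to $Z'$, then $Z'\subseteq X(c\cdot q)$. This holds because the region is closed.

By adding unused belief values, we may assume that every layer has exactly $k$ beliefs. For $l<L$ and $0\le m\le k$, define
$$w_l(m)=\max\Big\{\Big|\bigcup_{b\in D}X(c,b)\Big|:\ c\text{ of level }l,\ D\subseteq B^{l+1},\ |D|=m\Big\}.$$
This function is nondecreasing in $m$, and
$$w_l(0)=0,\qquad w_l(1)=r_{l+1},\qquad w_l(k)=r_l,\qquad w_l(m+1)\le w_l(m)+r_{l+1}.$$

**Lemma A2.** *For every level $l$, we have $K\ge\binom n{r_l}$. For $l<L$ and $1\le m\le k$, we have*
$$K\binom km\ \ge\ \binom n{w_l(m)}.$$

*Proof.* Let $Z=\bigcup_{b\in D}X(c,b)$ attain $w_l(m)$. Take any $Z'\subseteq T$ of the same size, and a word $q$ that slides $Z$ to $Z'$. For every $b\in D$, the configuration $(c,b)\cdot q$ has the form $(c\cdot q,b')$. By (F3), it follows that
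$$Z'\subseteq\bigcup_{b'\in D'}X(c\cdot q,b')$$
for some set $D'$ of $m$ beliefs. Maximality forces equality.

Thus every subset of $T$ of size $w_l(m)$ is specified by an occurring level-$l$ configuration and a set of $m$ beliefs. There are at most $K\binom km$ such pairs, which proves the second inequality. Taking $m=k$ gives the first one for $l<L$. For $l=L$ it reads $K\ge n$, which follows from (F1). ■

*Proof of Theorem 3(a).* Let $l$ be the last level with $r_l>2n/3$. Then $l<L$ and $w_l(1)\le2n/3<w_l(k)$. Take the largest $m$ with $w_l(m)\le2n/3$. Since
$$2n/3<w_l(m+1)\le2w_l(m),$$
we have $n/3<w_l(m)\le2n/3$. Lemma A2 gives $2^kK\ge\binom n{\lceil n/3\rceil}$. ■

*Proof of Theorem 3(b).* By adding further unused beliefs, we may take $k=n-j$. If $j\le r_l\le n-j$ for some $l$, then $K\ge\binom nj\ge(n/j)^j$, and we are done. Otherwise, by (F1), there is a level $l<L$ with
$$r_l=k+e\quad(1\le e\le j),\qquad r_{l+1}<j .$$
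The first part of Lemma A2 gives
$$K\ \ge\ \binom n{j-e}\ \ge\ (n/j)^{j-e}. \tag{A1}$$

We next show that $w_l(e)\ge2e$. Choose $c$ with $|X(c)|=k+e$. List the $k$ sets $X(c,b)$ greedily, each time taking one that adds the most new states. The numbers added satisfy $g_1\ge\dots\ge g_k$ and sum to $k+e$. If $g_e\ge2$, the first $e$ of them sum to at least $2e$. If $g_e\le1$, the last $k-e$ sum to at most $k-e$, and the same conclusion follows.

Let $m$ be the least integer with $w_l(m)\ge m+e$. Then $1\le m\le e$, and
$$m+e\ \le\ w_l(m)\ \le\ w_l(m-1)+r_{l+1}\ <\ 3j\ \le\ n-(m+e),$$
where the last step uses $n\ge5j$. Hence $\binom n{w_l(m)}\ge\binom n{m+e}$. Since $k\le n-e$, Lemma A2 yields
$$K\ \ge\ \frac{\binom n{m+e}}{\binom{n-e}m}\ =\ \frac{\binom ne}{\binom{m+e}e}\ \ge\ \frac{(n/e)^e}{4^e}\ \ge\ \Big(\frac n{4j}\Big)^e. \tag{A2}$$
Multiplying (A1) and (A2) gives $K^2\ge(n/(4j))^j$. ■

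### A4. Proof of Theorem 4

We may assume that every layer is a flip-flop.

**Definition A1.** (*Trap*) For a level $l$ and $1\le t\le n$, let $G_{l,t}$ be the following directed graph. Its vertices are the pairs $(Z,c)$, where $Z\subseteq T$, $|Z|=t$, and $c$ is any level-$l$ configuration. Whenever $q$ slides $Z$ to $Z'$, there is an edge labeled $q$ from $(Z,c)$ to $(Z',c\cdot q)$. A *trap* is a strongly connected component that no edge leaves. Its *configurations* are the second coordinates of its vertices.

We do not require the states of $Z$ to co-occur with $c$. The set $Z$ serves only to restrict the words that may be applied. Every vertex can reach a trap. Because $T$ is a sliding set, every trap contains a vertex $(Z,c)$ for each $t$-set $Z$.

**Lemma A3.** *Distinct traps of $G_{l,t}$ have no configuration in common.*

*Proof.* We use induction on $l$. For $l=0$ the graph is strongly connected, so there is only one trap.

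Let $C$ and $C'$ be traps of $G_{l,t}$ that share a configuration. Deleting the belief of layer $l$ maps each of them onto a trap of $G_{l-1,t}$. Indeed, the image is strongly connected, and it is closed because each of its outgoing edges lifts to $G_{l,t}$. The two images share a configuration, so by induction they are the same trap $D$.

Along each edge of $D$, layer $l$ undergoes a composition of identities and constants. This composition is itself the identity or a constant.

Suppose that it is a constant for some edge. Both $C$ and $C'$ contain a vertex above the start of that edge. Following the edge takes these vertices to the same vertex, so $C=C'$.

Otherwise, the belief of layer $l$ never changes above $D$. Then $C=D\times\{b\}$ and $C'=D\times\{b'\}$ for some beliefs $b,b'$. The shared configuration gives $b=b'$. ■

**Lemma A4.** *For every level $l$, we have $K\ge(r_l+1)^{n-r_l}$.*

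*Proof.* Write $r=r_l$. Call a vertex $(Z,c)$ *full* if $|X(c)|=r$ and $X(c)\subseteq Z$. The elements of $X(c)$ divide the rest of $T$ into $r+1$ possibly empty gaps. The *type* of a full vertex is the vector $(h_0,\dots,h_r)$, where $h_i$ is the number of elements of $Z$ in gap $i$.

Suppose that $(Z,c)$ is full and that $q$ slides $Z$ to $Z'$. By (F3), $X(c)\cdot q$ is an $r$-element subset of $X(c\cdot q)$. Since $r$ is the largest size at level $l$, these two sets are equal. As $q$ preserves the order of $Z$, the vertex $(Z',c\cdot q)$ is full and has the same type. A trap reachable from a full vertex therefore consists of full vertices of one type. We call such a trap full.

We prove the following claim by downward induction on $t$.

> For $r\le t\le n$, every full trap of $G_{l,t}$ has at least $(r+1)^{n-t}$ configurations.

For $t=n$ there is nothing to prove. Let $t<n$, and let $C$ be a full trap of type $h$. The type specifies which ranks within $Z$ are occupied by $X(c)$.

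Fix $i\in\{0,\dots,r\}$. Since $t<n$, we can choose a $t$-set $Z$ such that gap $i$, as determined by these ranks, contains a state $z\notin Z$. To do so, delete the appropriate element from any $(t+1)$-subset of $T$. The trap $C$ contains a vertex $(Z,c)$. Then $(Z\cup\{z\},c)$ is a full vertex of $G_{l,t+1}$, and its type is $h$ with entry $i$ increased by one. Let $C_i$ be a trap reachable from it.

Every word that slides $Z\cup\{z\}$ also slides $Z$. Since no edge leaves $C$, every configuration of $C_i$ is a configuration of $C$. The traps $C_0,\dots,C_r$ have different types, so by Lemma A3 their sets of configurations are pairwise disjoint. By induction, each has at least $(r+1)^{n-t-1}$ configurations. This proves the claim.

Finally, choose $c$ with $|X(c)|=r$. The vertex $(X(c),c)$ is full, so $G_{l,r}$ has a full trap. By the claim, it has at least $(r+1)^{n-r}$ configurations. Each of them co-occurs with some state and hence extends to a level-$L$ configuration in the region. ■

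*Proof of Theorem 4.* Since each layer has two beliefs, (F2) gives $r_{l+1}\ge r_l/2$. Put $\theta=n/\log n$, so that $2\le\theta<n$. By (F1), there is a first level with $r_l\le\theta$, and at this level $r_l>\theta/2$. Using Lemma A4 and the identity $n^\theta=2^n$, we obtain
$$K\ \ge\ (\theta/2)^{n-\theta}\ \ge\ \frac{(\theta/2)^n}{n^{\theta}}\ =\ \Big(\frac n{4\log n}\Big)^n. \qquad ■$$
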